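# On the Value of Transmitter Memory in the Slotted Strongly Asynchronous Channel with a Bursty User

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of a slotted discrete memoryless channel sends one of $e^{nR}$ messages in each of $e^{n\nu}$ randomly placed slots out of $e^{n\alpha}$, where $0<\nu<\alpha$. The receiver must recover every location and every message. We ask what is gained if the encoder carries a state from one burst to the next.

We show that two states do as well as $e^{o(n)}$ states, and we determine the threshold on $\nu$ with a strong converse. The formula is single-letter for $R=0$. For $R>0$ it involves the reliability function of the channel. For $R=0$ and positive transition probabilities, this one bit of memory strictly enlarges the memoryless capacity region. On the binary symmetric channel it can nearly square the number of bursts.

With $e^{n\sigma}$ states and $R=0$, we find the threshold for every channel when $\sigma\le\nu$ and $\sigma<\alpha-\nu$. For binary-input channels with $\alpha-\nu$ below the synchronization threshold, we find it for all $\sigma$. There it can jump at every multiple of $\alpha-\nu$. Inner and outer bounds are given for positive rates.

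## I. Introduction

A sensor that reports rare events must be heard every time it transmits and never when it is silent. Shahi, Tuninetti and Devroye [1] modeled this with exponentially many bursts and a global error criterion. Their encoder knows the index of the current slot, but it forgets everything that it has sent.

Practical transmitters remember a little, for instance a sequence number. A sequence number tells the receiver nothing that it has to output, and it may occupy a single noisy symbol per burst. One might expect it to have no effect on the exponents.

It does have an effect. Without memory, a missed burst can be traded against a false alarm anywhere in the window. With an alternating bit, the two must be close together, since otherwise all the bursts between them carry the wrong bit. This paper makes that observation exact and then asks what further memory is worth.

### A. Past work

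For a single burst, the synchronization threshold $\max_xD(Q_x\|Q_\star)$ was found in [2], and positive rates were studied in [3], [4]. Miss, false alarm and decoding exponents for one slot were studied in [5], [6]. The many-user model of [7] has one burst per user. Memory across bursts plays no role in any of these problems. In [8] a codeword is spread over intermittent transmissions, but the window is only linear in its length.

The closest work is [1], which gives the memoryless capacity region at $R=0$ and bounds for $R>0$. We know of no treatment of that model with a prescribed number of encoder states.

Several of our tools are classical.

- The alternating bit comes from retransmission protocols [9]. We use it without feedback.
- Our code for exponentially many states is a random trellis code. Its analysis, and the argument that fixes both end states in the converse, follow the theory of convolutional and unit memory codes [10]–[12].
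- Separating sparse sets by power sums is the BCH idea, as used in [13].
- For binary inputs, the exponent in Lemma 2 is Gallager's reliability function per unit energy [14]. We give a short proof of the form that we need.

### B. Contributions

Write $\beta:=\alpha-\nu$. All results hold both for a fixed number of bursts and for random access.

1. For every channel and rate, we determine the threshold on $\nu$ for any number of states between $2$ and $e^{o(n)}$, in terms of the reliability function when $R>0$ (Theorem 1).
2. For $e^{n\sigma}$ states with $\sigma\le\nu$ and $\sigma<\beta$, we give inner and outer bounds. They match at $R=0$, and at positive rates under a critical-rate condition. In both bounds, one nat of memory buys one nat per burst (Theorem 2).
3. For binary-input channels with $R=0$ and $\beta<D(Q_1\|Q_\star)$, we determine the threshold for every $\sigma$ (Theorem 3).
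4. In the regime corresponding to rates above the cutoff rate, we determine the least memory to within $R+\beta$, the normalized entropy of one burst (Theorem 4).

### C. Paper organization

Section II gives the model and the result for one bit. Section III treats exponentially many states, and Section IV concludes. Three lemmas are proved in the Appendix.

### D. Notation

Logarithms are natural, $[N]:=\{1,\dots,N\}$ and $[a]^+:=\max\{a,0\}$. We write $a_n\doteq e^{nb}$ if $\frac1n\log a_n\to b$. The symbols $Q_x$, $[PV]$, $I(P,V)$ and $D(V\|Q|P)$ denote a row of the channel, an output distribution, mutual information and conditional divergence.

We use the method of types [15], in which the following $o(n)$ terms are uniform. If a word of type $P$ is sent over a channel $W$, the output has a given conditional type $V$ with probability $e^{-nD(V\|W|P)+o(n)}$. If the word is uniform on its type class and independent of the output, this probability is at most $e^{-nI(P,V)+o(n)}$.

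## II. System model and main result for one bit of memory

The channel $Q$ has finite alphabets $\mathcal X,\mathcal Y$ and an idle symbol $\star\in\mathcal X$ with $Q_\star(y)>0$ for all $y$. We assume that $Q_{x_1}\ne Q_\star$ for some input $x_1$.

The window has $A$ slots of $n$ channel uses. In the *fixed model*, the set $\mathcal T$ of active slots is a uniform $K$-subset of $[A]$. In the *random access model*, slots are active independently with probability $p:=K/A$. The *label* $z_i$ of slot $i$ is $0$ if the slot is idle, and otherwise is an independent uniform message in $[M]$.

An *$S$-state code* consists of:

- an initial state $s_0\in[S]$ and update maps $s_i=\phi_i(s_{i-1},z_i)\in[S]$;
- encoding maps $f_i:[S]\times[M]\to\mathcal X^n$, where slot $i$ carries $f_i(s_{i-1},z_i)$ if it is active and $\star^n$ if it is idle;
- a decoder that estimates $(z_1,\dots,z_A)$ from the whole output.

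Let $P_e$ be the probability that any label is wrong. The model of [1] is the case $S=1$.

Throughout, $0<\nu<\alpha$, $A=\lceil e^{n\alpha}\rceil$ and $K=\lceil e^{n\nu}\rceil$, so that $p\doteq e^{-n\beta}$. Consider sequences of codes, along any infinite set of blocklengths, with $M\doteq e^{nR}$ and $\limsup\frac1n\log S\le\sigma$. The triple $(R,\alpha,\nu)$ is *achievable with memory $\sigma$* if $P_e\to0$ for some such sequence. It is *impermissible* if $P_e\to1$ for all of them. Our constructions use $M=1$ when $R=0$. They also use slots of length $n+1$, which changes no exponent.

The fixed model is the random access model conditioned on $|\mathcal T|=K$. Since $K$ is the mode of the binomial law, every event satisfies

$$\mathbb P_{\rm fixed}[\,\cdot\,]\le(A+1)\,\mathbb P_{\rm random}[\,\cdot\,].\tag{1}$$

Put $G:=\lceil n^2/p\rceil$ and call $G$ consecutive slots a *run*. Call $\mathcal T$ *regular* if every run contains between $n^2/2$ and $2n^2$ bursts. By the Chernoff bound and (1), $\mathcal T$ is regular with probability $1-e^{-\Omega(n^2)}$ in both models.

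**Exponents.** Define

$$E_r(r,P):=\min_V\big\{D(V\|Q|P)+[I(P,V)-r]^+\big\},$$

$$E_s(r,P):=\min_V\big\{D(V\|Q|P)+[D(V\|Q_\star|P)-r]^+\big\},$$

$$\Gamma_x(\rho):=-(1+\rho)\log\sum_yQ_x(y)^{\frac1{1+\rho}}Q_\star(y)^{\frac\rho{1+\rho}}.$$

The minimum of $D(V\|Q|P)+\rho D(V\|Q_\star|P)$ over $V$ is $\sum_xP(x)\Gamma_x(\rho)$. It is attained by the tilted channel $Q_\lambda(y|x)\propto Q_x(y)^\lambda Q_\star(y)^{1-\lambda}$ with $\lambda=1/(1+\rho)$. The minimax theorem therefore gives

$$E_s(r,P)=\max_{0\le\rho\le1}\Big\{\sum_xP(x)\Gamma_x(\rho)-\rho r\Big\}.\tag{2}$$

Thus $E_s$ is continuous, and it is convex in $P$. We write $E_s(r,x)$ when $P$ is the point mass at $x$.

Let $E(r,P)$ be the constant composition reliability function. It is the supremum of the numbers $E$ for which, along infinitely many $n$, there are ordinary block codes with types $P_n\to P$, at least $e^{nr-o(n)}$ words, and maximal error probability at most $e^{-nE}$. A single word shows that $E(r,P)=\infty$ for $r\le0$. It is classical that $E\ge E_r$, with equality when $r$ exceeds the critical rate of $P$ [15, Ch. 10].

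**Theorem 1.** *Let*

$$\nu^*(R,\beta):=\sup_P\min\{E(R,P),\ E_s(R+\beta,P)\}.$$

*If $\nu<\nu^*(R,\beta)$, then $(R,\alpha,\nu)$ is achievable with two states. If $\nu>\nu^*(R,\beta)$, it is impermissible with $e^{o(n)}$ states. In particular,*

$$\nu^*(0,\beta)=\max_x\max_{0\le\rho\le1}\{\Gamma_x(\rho)-\rho\beta\}.\tag{3}$$

*Proof.* Formula (3) follows from (2) and convexity in $P$.

**Achievability.** Choose $P$ and $\epsilon>0$ with $\nu+4\epsilon<\min\{E(R,P),E_s(R+\beta,P)\}$.

*Codebook generation.* Take a block code $\{x(m)\}$ of type $P_n\to P$, with $M\doteq e^{nR}$ words and maximal error probability at most $e^{-n(\nu+\epsilon)}$. The state is the parity of the number of bursts already sent. A burst consists of $x(m)$ followed by one *flag*, which is $\star$ in the even state and $x_1$ in the odd state.

*Decoder.* In every slot $i$, apply the block decoder to the first $n$ outputs and obtain $\hat m_i$. Let $V_i$ be the conditional type of these outputs given $x(\hat m_i)$. Define the costs of declaring the slot active and idle, respectively, by

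$$u_i:=[D(V_i\|Q|P_n)-\epsilon]^+,\qquad v_i:=[D(V_i\|Q_\star|P_n)-R-\beta-\epsilon]^+.$$

For large $n$ and every output,

$$u_i+v_i\ge E_s(R+\beta,P_n)-2\epsilon>\nu+\epsilon.\tag{4}$$

For a candidate active set $\mathcal U$, let $c_i=u_i$ if $i\in\mathcal U$ and $c_i=v_i$ otherwise. Call $\mathcal U$ *plausible* if:

- (P1) $c_i+c_j\le\nu+\epsilon$ whenever $0<j-i\le G$;
- (P2) $c_i=0$ in the last $G$ slots;
- (P3) in every run, the flag outputs in the slots of $\mathcal U$ are jointly strictly more likely under the flags that $\mathcal U$ prescribes than under the opposite flags.

The decoder outputs a plausible set and the messages $\hat m_i$ on it.

*At most one set is plausible.* Suppose that $\mathcal U\ne\mathcal U'$ are both plausible, with costs $c$ and $c'$. In any slot where they differ, (4) gives $c_i+c_i'>\nu+\epsilon$. Let $i$ be the first such slot. By (P2), $i\le A-G$.

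If the sets also differed at some $j\in(i,i+G]$, then

$$(c_i+c_j)+(c'_i+c'_j)>2(\nu+\epsilon),$$

which contradicts (P1). So they agree on the run $(i,i+G]$, and they enter it with opposite parities. Then (P3) cannot hold for both.

*The true set is plausible.* All $\hat m_i$ in active slots are correct, except with probability at most $Ke^{-n(\nu+\epsilon)}\to0$. We may therefore compute the costs of active slots using the transmitted messages.

Given $\mathcal T$, these costs and those of the idle slots are independent. For $t>0$, an active slot has $c_i\ge t$ with probability at most $e^{-n(t+\epsilon)+o(n)}$. For an idle slot, a union bound over messages gives

$$Me^{-n(R+\beta+t+\epsilon)+o(n)}=p\,e^{-n(t+\epsilon)+o(n)}.$$

In both models, a given slot is active with probability $p$, and two given slots are active with probability at most $p^2$. Hence, for $t,t'>0$ and $i\ne j$,

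$$\mathbb P[c_i\ge t]\le p\,e^{-n(t+\epsilon)+o(n)},\qquad \mathbb P[c_i\ge t,\ c_j\ge t']\le p^2e^{-n(t+t'+2\epsilon)+o(n)}.$$

The costs take polynomially many values. If (P1) fails, then either one cost exceeds $\nu+\epsilon$ or two nearby positive costs have such a sum. This has probability at most

$$(Ap+AGp^2)\,e^{-n(\nu+\epsilon)+o(n)}\to0,$$

since $Ap\doteq AGp^2\doteq e^{n\nu}$.

Condition (P2) fails with probability at most $Gp\,e^{-n\epsilon+o(n)}\to0$. Finally, let $\zeta:=\sum_y\sqrt{Q_{x_1}(y)Q_\star(y)}<1$. For regular $\mathcal T$, the Bhattacharyya bound shows that (P3) fails with probability at most $A\zeta^{n^2/2}\to0$.

**Converse.** Cut the window into *cells* of $B:=\lceil1/p\rceil$ slots. For a fixed integer $L$, collect the cells into *groups* of $L$ consecutive cells. A group is *simple* if each of its cells has exactly one burst. A simple group has $(BM)^L$ possible *contents*, that is, choices of slots and messages. Given the state at the start of the group, a content determines the channel input in the group and the final state.

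The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *Fix $L$, and consider a sequence of codes with $P_e\not\to1$. Along a subsequence, there exist a group, a starting state, and a set $\mathcal D$ of at least $(BM)^L/2$ contents with the following property. Every subset of $\mathcal D$ whose members have the same final state can be decoded from the outputs of the group with maximal error probability at most $e^{-n\nu+o(n)}$.*

**Lemma 2.** *Fix $\ell\ge1$. Consider lists of $J\ge\max\{2,e^{n\ell r-o(n)}\}$ input words of an arbitrary common length. Each word equals $\star$ outside its own set of $\ell n$ designated positions, on which it has type $P_n\to P$. Assume one of the following:*

*(a) the list splits into two parts, each of size at least $J/3$, that share no designated position;*

*(b) $|\mathcal X|=2$.*

*Then every decoder has average error probability at least $e^{-n\ell E_s(r,P)-o(n)}$.*

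For later use, allow any memory $\sigma<\beta$. Suppose that $P_e\not\to1$, and apply Lemma 1 with $L=1$. By the pigeonhole principle, some $\mathcal C\subseteq\mathcal D$ has a common final state, a common type $P_n$, and

$$|\mathcal C|\ge e^{n(R+\beta-\sigma)-o(n)}.$$

Pass to a subsequence on which $P_n\to P$.

Each slot carries at most $M$ members of $\mathcal C$, and $M\le|\mathcal C|/3$ for large $n$ because $\sigma<\beta$. The slots can thus be divided so that condition (a) holds. Lemma 2 gives $\nu\le E_s(R+\beta-\sigma,P)$.

Also, some slot carries at least $|\mathcal C|/B$ members. The other slots are independent noise for these words, so the words form an ordinary block code with average error probability at most $e^{-n\nu+o(n)}$. Discarding the worse half gives $\nu\le E(R-\sigma,P)$. Therefore

$$\nu\le\sup_P\min\{E(R-\sigma,P),\ E_s(R+\beta-\sigma,P)\}.\tag{5}$$

Setting $\sigma=0$ completes the proof. ∎

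**Remark 1.** The converse includes $S=1$. It therefore conflicts with the inner bound of [1, Theorem 1], which on the binary symmetric channel allows a fixed $\nu>0$ at rates arbitrarily close to capacity. The decoding stage there treats all $K$ bursts as one long codeword, which a memoryless encoder cannot produce. We use [1] only for comparison at $R=0$, where that stage is absent.

**Remark 2 (the gain from one bit).** Assume that all transition probabilities are positive and that $\beta<\max_xD(Q_x\|Q_\star)$. By [1, Theorem 2], the memoryless region at $R=0$ consists of the points $(\alpha,\nu)$ that lie below one of the convex curves

$$\lambda\mapsto\big(D(Q_\lambda(\cdot|x)\|Q_\star),\ D(Q_\lambda(\cdot|x)\|Q_x)\big).$$

The supporting lines of these curves are $\nu+\rho\alpha=\Gamma_x(\rho)$. The memoryless threshold is therefore

$$\nu_{\rm ml}(\beta)=\max_x\sup_{\rho\ge0}\frac{\Gamma_x(\rho)-\rho\beta}{1+\rho}.$$

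Comparison with (3) gives

$$\nu_{\rm ml}(\beta)<\nu^*(0,\beta)\le2\nu_{\rm ml}(\beta).$$

The second inequality holds because $1+\rho\le2$ in (3). For the first, $\Gamma_x$ is bounded, so the supremum is attained at a finite $\rho>0$ where $F(\rho):=\Gamma_x(\rho)-\rho\beta$ is positive. If $\rho\le1$, use $F(\rho)/(1+\rho)<F(\rho)$. If $\rho>1$, concavity gives $F(\rho)/(1+\rho)<F(\rho)/\rho\le F(1)$.

Geometrically, a memoryless encoder needs the point $(\alpha,\nu)$ to lie below the curve. With one bit, it is enough that the segment from $(\alpha-\nu,\nu)$ to $(\alpha,0)$ does.

**Example 1.** Take the binary symmetric channel with crossover probability $\delta<1/2$ and $\star=0$. Let $d_B:=-\log(2\sqrt{\delta(1-\delta)})$. Then $\Gamma_1(1)=2d_B$ and $\Gamma_1'(1)=d_B$, so

$$\nu^*(0,\beta)=2d_B-\beta\qquad(0<\beta\le d_B).$$

In contrast, $\nu_{\rm ml}(\beta)<d_B$. As $\beta\to0$, one bit doubles the exponent and so squares the number of bursts. For $\delta=0.11$ and $\beta=0.1$, the threshold rises from $0.420$ to $0.838$.

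## III. Main results for exponentially many states

For $\rho\ge0$, define

$$F_m(\rho,P):=\min_V\{D(V\|Q|P)+\rho I(P,V)\}-\rho R,$$

$$F_s(\rho,P):=\min_V\{D(V\|Q|P)+\rho D(V\|Q_\star|P)\}-\rho(R+\beta).$$

The first function accounts for a wrong message and the second for a displaced burst. Both are continuous, are concave in $\rho$, and vanish at $\rho=0$. As in (2),

$$E_r(R-\sigma,P)=\max_{0\le\rho\le1}\{F_m+\rho\sigma\},\qquad \ell E_s\Big(R+\beta-\frac\sigma\ell,P\Big)=\max_{0\le\rho\le1}\{\ell F_s+\rho\sigma\}.\tag{6}$$

All inner bounds in this section come from the following lemma, proved in Appendix C.

**Lemma 3.** *Let $P$ satisfy $R+\beta<D(Q\|Q_\star|P)$ and, if $R>0$, also $R<I(P,Q)$. Let $\mathcal N$ be the set of pairs of nonnegative integers $(a,b)\ne(0,0)$ if $R>0$, and the set of integer pairs $(0,b)$ with $b>\sigma/\beta$ if $R=0$. If*

$$\nu<\max_{0\le\rho\le1}\{aF_m(\rho,P)+bF_s(\rho,P)+\rho\sigma\}\quad\text{for all }(a,b)\in\mathcal N,\tag{7}$$

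*then $(R,\alpha,\nu)$ is achievable with memory $\sigma$.*

Taking $V=Q$ in the definitions shows that the two conditions on $P$ hold whenever $F_s$ and $F_m$, respectively, are positive at some $\rho$.

**Theorem 2.** *Let $\sigma\le\nu$ and $\sigma<\beta$. With memory $\sigma$, the triple $(R,\alpha,\nu)$ is achievable if*

$$\nu<\max_P\min\{E_r(R-\sigma,P),\ E_s(R+\beta-\sigma,P)\},$$

*and it is impermissible if (5) fails. For $R=0$, it is achievable if $\nu<\max_xE_s(\beta-\sigma,x)$ and impermissible if $\nu>\max_xE_s(\beta-\sigma,x)$.*

*Proof.* **Achievability.** Let $R>0$. By (6), there are $\rho_m,\rho_s\in[0,1]$ with

$$F_m(\rho_m,P)+\rho_m\sigma>\nu,\qquad F_s(\rho_s,P)+\rho_s\sigma>\nu.$$

Since $\sigma\le\nu$, both $F_m(\rho_m,P)$ and $F_s(\rho_s,P)$ are positive. By concavity, both functions are positive at $\min\{\rho_m,\rho_s\}$. Condition (7) now holds with $\rho=\rho_m$ when $b=0$, with $\rho=\rho_s$ when $a=0$, and with $\rho=\min\{\rho_m,\rho_s\}$ otherwise. For $R=0$, only the case $a=0$ arises.

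**Converse.** This is (5). For $R=0$, use $E(-\sigma,P)=\infty$ and the convexity of $E_s$ in $P$. ∎

**Remark 3.** For $R>0$, the two bounds coincide whenever the supremum in (5) is attained by a $P$ whose critical rate is below $R-\sigma$. Both bounds depend on $R$ and $\sigma$ only through $R-\sigma$.

When $\sigma\ge\beta$, the state is large enough to record the position of a recent burst. Errors that move only one burst can then be excluded altogether, and the threshold changes form.

**Theorem 3.** *Let $\mathcal X=\{\star,1\}$, $R=0$ and $\beta<D(Q_1\|Q_\star)$. For any $\sigma\ge0$, put*

$$\nu_\sigma(\beta):=\inf_{\ell\in\mathbb N,\ \ell>\sigma/\beta}\ \ell\,E_s\Big(\beta-\frac\sigma\ell,\,1\Big).$$

*With memory $\sigma$, the triple $(0,\alpha,\nu)$ is achievable if $\nu<\nu_\sigma(\beta)$ and impermissible if $\nu>\nu_\sigma(\beta)$.*

*Proof.* **Achievability.** Apply Lemma 3 and (6), with $P$ the point mass at $1$.

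**Converse.** Suppose that $P_e\not\to1$. Fix $\ell>\sigma/\beta$ and apply Lemma 1 with $L=\ell$. At least $e^{n(\ell\beta-\sigma)-o(n)}$ members of $\mathcal D$ share a final state and a type $P_n$ on their $\ell n$ active positions. Along a subsequence with $P_n\to P$, Lemma 2(b) gives

$$\nu\le\ell E_s(\beta-\sigma/\ell,P)\le\ell E_s(\beta-\sigma/\ell,1).$$

The last step follows from (2), since $\Gamma_\star=0\le\Gamma_1$. ∎

**Example 2.** For the channel of Example 1 and $0<\beta\le d_B$, Theorem 3 gives

$$\nu_\sigma(\beta)=\sigma+\big(\lfloor\sigma/\beta\rfloor+1\big)(2d_B-\beta).$$

The threshold grows with slope one and jumps by $2d_B-\beta$ at each positive multiple of $\beta$. For $\delta=0.11$ and $\beta=0.1$, it rises from $0.838$ to $0.938$ as $\sigma$ runs over $[0,0.1)$. At $\sigma=0.1$ it equals $1.775$.

The last result applies to any channel and any rate. Put

$$\Phi(\rho):=\max_P\min\{F_m(\rho,P),F_s(\rho,P)\}.$$

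**Theorem 4.** *With memory $\sigma$, the triple $(R,\alpha,\nu)$ is*

*(a) achievable if $\Phi(\rho)>0$ and $\nu\le\rho\sigma$ for some $\rho\in(0,1]$;*

*(b) impermissible if $\Phi(\rho)<0$ and $\nu>\rho(\sigma+R+\beta)$ for some $\rho>0$.*

*Consequently, if $\Phi$ changes sign from positive to negative at $\rho^*\in(0,1]$, the infimum $\sigma^*$ of the sufficient memories satisfies*

$$\frac\nu{\rho^*}-(R+\beta)\le\sigma^*\le\frac\nu{\rho^*}.$$

*Proof.* **Achievability.** For a maximizing $P$, both $F_m$ and $F_s$ are positive at $\rho$. Hence (7) holds.

**Converse.** Write $\Phi(\rho)=-\eta$. For every $P$ we can choose a channel $V$ and one of the two quantities

$$d=R-I(P,V)\quad\text{(first kind)},\qquad d=R+\beta-D(V\|Q_\star|P)\quad\text{(second kind)},$$

so that $u:=D(V\|Q|P)\le\rho d-\eta$. In particular, $\eta/\rho\le d\le R+\beta$.

Suppose that $P_e\not\to1$, and apply Lemma 1 with a fixed $L>\rho\sigma/\eta$. At a polynomial loss in the size of $\mathcal D$, fix the types of the $L$ bursts. Pass to a subsequence on which they converge to $P_1,\dots,P_L$. Choose $V_k,u_k,d_k$ for each $P_k$ as above. Let $\ell\le L$ be the first index with $d_1+\dots+d_\ell>\sigma$, and let $b$ count the indices $k\le\ell$ of the second kind.

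By the pigeonhole principle, also fix the following:

- the contents of the cells after cell $\ell$;
- the state after cell $\ell$;
- the slots of those bursts $k\le\ell$ that are of the first kind.

This leaves $J\ge e^{n(\ell R+b\beta-\sigma)-o(n)}$ contents. They have the same final state and the same input after cell $\ell$.

Approximate each $V_k$ by a conditional type that vanishes wherever $Q$ does. For a content $\mathbf x$, let $\mathcal E_{\mathbf x}$ be the event that the outputs of its first $\ell$ bursts have these conditional types. Define an output law $\mathbb Q$ as follows. In the fixed slot of each burst of the first kind, it is i.i.d. with the corresponding output type. It is pure noise elsewhere in the first $\ell$ cells, and it is the common true law afterwards.

Both $q:=\mathbb Q(\mathcal E_{\mathbf x})$ and the likelihood ratio $\Lambda$ of $\mathbf x$ against $\mathbb Q$ on $\mathcal E_{\mathbf x}$ are constants independent of $\mathbf x$. The method of types gives

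$$\Lambda q\doteq e^{-n\sum_{k\le\ell}u_k},\qquad Jq\ge e^{n(\sum_{k\le\ell}d_k-\sigma)-o(n)}\ge2.$$

Let $Z$ count the events $\mathcal E_{\mathbf x}$ that occur. The decoder selects at most one of the corresponding contents, so its average error probability is at least

$$\frac\Lambda J\,\mathbb E_{\mathbb Q}[Z-1]=\frac\Lambda J(Jq-1)\ge\frac{\Lambda q}2.$$

Lemma 1 now gives

$$\nu\le\sum_{k\le\ell}u_k\le\rho\sum_{k\le\ell}d_k\le\rho(\sigma+R+\beta).$$

The bounds on $\sigma^*$ follow by letting $\rho\to\rho^*$ from each side. ∎

## IV. Conclusion

For a bursty user, an alternating bit carried on one symbol per burst attains the capacity region of all encoders with subexponentially many states. Further gains require memory proportional to the blocklength. For synchronization over binary-input channels, Theorem 3 gives the whole trade-off.

Two matters remain open. At positive rates, Theorem 1 is only as explicit as the reliability function. For exponentially many states, outside the matching cases of Theorems 2 and 3, we have only inner and outer bounds.

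## Appendix

### A. Proof of Lemma 1

There are $N:=\lfloor A/(LB)\rfloor\doteq e^{n\nu}$ complete groups. Reveal to the receiver the number of bursts in each cell, the states at all group boundaries, and the labels of any leftover slots.

Given the counts, the contents of different groups are independent and uniform in both models. Given also the revealed states, each state constraint involves only one group. The posterior is therefore a product over groups. The optimal decoder decides each group separately, using its counts, its two boundary states and its outputs.

Let $\theta$ be the smallest error probability of this rule on a simple group with uniform content, minimized over groups and starting states. Conditionally on the counts and on everything in earlier groups, a simple group is decoded wrongly with probability at least $\theta$.

In the random access model, groups are simple independently, each with probability $(Bp(1-p)^{B-1})^L\to e^{-L}$. Put $c:=e^{-L}/2$. At least $cN$ groups are simple except with probability $e^{-\Omega(N)}$, and by (1) the same holds in the fixed model. Hence

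$$1-P_e\le(1-\theta)^{cN}+o(1).$$

Since $P_e\not\to1$, we have $\theta\le n/N$ along a subsequence. Take a group and a starting state that attain $\theta$. Let $\mathcal D$ consist of the contents with error probability at most $2n/N$. By Markov's inequality, these are at least half of all contents. Once the final state is fixed, the rule depends only on the outputs of the group. ∎

### B. Proof of Lemma 2

Let $V$ attain $E_s(r,P)$. Approximate it by conditional types $V_n$, for length $\ell n$, that vanish wherever $Q$ does. Let $\mathbb Q$ be the pure-noise output law, and let $\Lambda_{\mathbf x}$ be the likelihood ratio of the word $\mathbf x$ against $\mathbb Q$. Put

$$\Lambda:=\exp\{n\ell\,[D(V_n\|Q_\star|P_n)-D(V_n\|Q|P_n)]\}.$$

This is the value of $\Lambda_{\mathbf x}$ when the designated outputs have conditional type $V_n$. Thus

$$q:=\mathbb Q[\Lambda_{\mathbf x}\ge\Lambda]\ge e^{-n\ell D(V\|Q_\star|P)-o(n)},$$

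and $q$ does not depend on $\mathbf x$.

Let $Z$ count the words with $\Lambda_{\mathbf x}\ge\Lambda$, and put $\mu:=Jq$. If $\hat{\mathbf x}$ is the decoder's choice, its average error probability is

$$\frac1J\,\mathbb E_{\mathbb Q}\sum_{\mathbf x\ne\hat{\mathbf x}}\Lambda_{\mathbf x}\ \ge\ \frac\Lambda J\,\mathbb E_{\mathbb Q}[Z-1]^+=\frac\Lambda J\big(\mu-1+\mathbb Q[Z=0]\big).\tag{8}$$

Split the list into two parts of size at least $J/3$, using the given split in case (a). Write $Z=Z'+Z''$ accordingly, with means $\mu',\mu''\ge\mu/3$.

In case (a), $Z'$ and $Z''$ are independent. In case (b), write $\mathcal X=\{\star,1\}$. Then $\{Z'=0\}$ and $\{Z''=0\}$ are decreasing events in the independent variables $Q_1(Y_t)/Q_\star(Y_t)$. Harris's inequality [16] states that two such events are nonnegatively correlated. In either case,

$$\mathbb Q[Z=0]\ge\mathbb Q[Z'=0]\,\mathbb Q[Z''=0]\ge[1-\mu']^+[1-\mu'']^+.$$

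If $\mu',\mu''\le1$, the last factor of (8) is at least $\mu'\mu''\ge2\mu^2/9$. Otherwise it is at least $\mu-1\ge\min\{\mu',\mu''\}\ge\mu/3$. The error probability is therefore at least

$$\tfrac29\,\Lambda q\min\{1,Jq\}\ge\exp\big\{-n\ell\big(D(V\|Q|P)+[D(V\|Q_\star|P)-r]^+\big)-o(n)\big\}.\qquad∎$$

### C. Proof of Lemma 3

We omit $P$ from $F_m$ and $F_s$. The conditions on $P$ give $E_s(R+\beta,P)>0$ and, if $R>0$, also $E_r(R,P)>0$. By (6) and concavity, there are $\rho_1\in(0,1]$ and $\epsilon,\gamma>0$ such that

$$F_s(\rho_1)-\rho_1\epsilon\ge2\gamma,\qquad\rho_1\epsilon\ge2\gamma,\qquad F_m(\rho_1)\ge2\gamma\ \text{ if }R>0.\tag{9}$$

Fix an integer $k_0>\nu/\gamma$.

*Codebook generation.* Set $\kappa=0$ if $R>0$, and $\kappa=\lfloor\sigma/\beta\rfloor$ if $R=0$. Choose a prime $\pi\in(k_0G,2k_0G]$, and let $H:=\lceil e^{n(\sigma-\kappa\beta)}\rceil$. The state space is the group

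$$\mathbb G:=\mathbb Z_{k_0}\times\mathbb Z_\pi^\kappa\times\mathbb Z_H,\qquad|\mathbb G|\doteq e^{n\sigma}.$$

Draw the following independently and uniformly:

- words $x_i(m)$ of type $P_n\to P$;
- hash values $h_i(m)\in\mathbb Z_H$;
- flags $\chi_i(s)\in\{\star,x_1\}$, for $s\in\mathbb G$.

The initial state is $0$, and idle slots leave the state unchanged. A burst with message $m$ in slot $i$ sends $x_i(m)$ followed by $\chi_i(s_{i-1})$. It then adds $(1;\,i,i^2,\dots,i^\kappa;\,h_i(m))$ to the state.

*Decoder.* Consider a label sequence $z'$, with states $s'$. Call it *consistent* if the following holds for every run and every nonzero $\Delta\in\mathbb G$. The flag outputs in the slots of the run that $z'$ declares active are jointly strictly more likely under the flags $\chi_i(s'_{i-1})$ than under the flags $\chi_i(s'_{i-1}+\Delta)$.

Let $V_{i,m}$ be the conditional type of the first $n$ outputs of slot $i$ given $x_i(m)$, and put

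$$w_i(0):=0,\qquad w_i(m):=D(V_{i,m}\|Q_\star|P_n)-R-\beta-\epsilon.$$

The decoder maximizes $\sum_iw_i(z_i')$ over consistent sequences.

From now on, condition on a regular $\mathcal T$ and on the messages. The two flags compared in a slot are independent and uniform. By the Bhattacharyya bound, the true sequence $z$ is inconsistent with probability at most

$$A|\mathbb G|\big((1+\zeta)/2\big)^{n^2/2}\to0.$$

*Error events.* Suppose that $z$ is consistent and that the decoder outputs $z'\ne z$. Divide the slots where they differ into *clusters*, cutting wherever two successive such slots are more than $G$ apart. Call a cluster *terminal* if it ends in the last $G$ slots.

After a nonterminal cluster, the two sequences agree on a full run, and their state difference $\Delta$ is constant on that run. If $\Delta\ne0$, consistency of $z$ with respect to $\Delta$ contradicts consistency of $z'$ with respect to $-\Delta$. So $\Delta=0$, and every nonterminal cluster makes zero net change to the state.

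Moreover, some cluster has nonnegative *gain* $\sum_i(w_i(z_i')-w_i(z_i))$. It suffices to exclude clusters of nonnegative gain that are terminal or make zero net change.

Partition the window into frames of $G$ slots. There are $\lceil A/G\rceil\doteq e^{n\nu}$ of them. Consider a cluster that starts in frame $t$ and does the following:

- it substitutes wrong messages in $a$ active slots;
- it deletes $b$ bursts;
- it inserts $c$ bursts in idle slots.

With $k:=a+b+c$, it lies in frames $t,\dots,t+k-1$. When $R=0$ we have $a=0$.

*Probability of a cluster.* Below, $o(n)$ is uniform in $t,a,b,c$. Since $\binom{kN}j\le e^kN^j$, the $a+b$ active slots can be chosen in $e^{k\,o(n)}$ ways. Fix them, and condition on their true words and the outputs of those words, with conditional types $V_i$.

We have $D(V\|Q_\star|P_n)=I(P_n,V)+D([P_nV]\|Q_\star)$, and the last term depends only on the output. A substitution of message $m$ therefore gains $I(P_n,V_{i,m})-I(P_n,V_i)$. The method of types gives

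$$\mathbb E\,e^{nI(P_n,V_{i,m})}\le e^{o(n)}\ \text{ for a wrong message},\qquad\mathbb E\,e^{nD(V_{i,m}\|Q_\star|P_n)}\le e^{o(n)}\ \text{ in an idle slot}.$$

These variables are independent across slots. There are at most $\binom{kG}cM^{a+c}$ choices of inserted slots and new messages. Applying Markov's inequality to $e^{n\cdot\text{gain}}$, the expected number of choices with nonnegative gain is at most

$$U:=\exp\Big\{-n\Big[\sum_{\rm sub}\big(I(P_n,V_i)-R\big)+\sum_{\rm del}\big(D(V_i\|Q_\star|P_n)-R-\beta-\epsilon\big)+c\epsilon\Big]+k\,o(n)\Big\}.$$

Now suppose that $k<k_0$ and that the net change is zero. The counter forces $b=c$.

The slots of the cluster are distinct modulo $\pi$. By Newton's identities, a set of $j\le\kappa$ residues is determined by its first $j$ power sums. For $R=0$ this has two consequences. First, $b>\kappa$, because the deleted and inserted sets are different. Second, once $c-\kappa$ inserted slots are chosen, the remaining ones are determined. The factor $\binom{kG}c$ may thus be replaced by $(kG)^{c-\kappa}$. In particular, $(a,b)\in\mathcal N$ for every $R$.

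Finally, the net change of the hash is a signed sum of distinct variables $h_i(m)$. It is zero with probability $1/H$, independently of the gain. Since $G^\kappa H\doteq e^{n\sigma}$, we may replace $U$ by $Ue^{-n\sigma}$ for these clusters.

Use $\min\{1,y\}\le y^\rho$ for $\rho\in[0,1]$, average over the independent types $V_i$, and sum over the choices of active slots. A cluster with parameters $(t,a,b,c)$ and nonnegative gain exists with probability at most

$$\exp\big\{-n\big[aF_m(\rho)+b(F_s(\rho)-\rho\epsilon)+c\rho\epsilon+\rho\tau\big]+k\,o(n)\big\}.\tag{10}$$

Here $\tau=0$ in general, and $\tau=\sigma$ if we require $k<k_0$ and zero net change.

*Summation.* With $\rho=\rho_1$ and $\tau=0$, (9) bounds (10) by $e^{-nk\gamma}$ for large $n$. There are three cases.

1. Clusters with $k\ge k_0$ contribute at most $\lceil A/G\rceil\sum_{k\ge k_0}(k+1)^2e^{-nk\gamma}$. This vanishes because $k_0\gamma>\nu$.
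2. A terminal cluster of size $k$ has at most $k+1$ possible starting frames. Such clusters contribute at most $\sum_{k\ge1}(k+1)^3e^{-nk\gamma}\to0$.
3. All remaining clusters have $k<k_0$, zero net change and $b=c$. The terms in $\epsilon$ cancel in (10). Each of the finitely many pairs $(a,b)$ contributes at most $e^{n\nu}e^{-n[aF_m(\rho)+bF_s(\rho)+\rho\sigma]+o(n)}$, which vanishes for the $\rho$ supplied by (7).

The error probability averaged over the ensemble tends to zero, so a deterministic sequence of codes with $P_e\to0$ exists. ∎
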